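# A short proof of the a priori error estimate for state constrained semilinear parabolic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ludovici, Neitzel and Wollner proved a convergence rate for the dG(0)cG(1) discretization of a semilinear parabolic control problem with time-dependent, box-constrained controls and a bound on a spatial mean of the state at every time. We give a short, self-contained proof of their theorem under their hypotheses: a smooth monotone nonlinearity, a convex planar $C^2$ domain, quasi-uniform spatial meshes, a linearized Slater condition and a weak second order sufficient condition. The proof compares only the values of the continuous and discrete functionals. It needs no discrete derivatives, no linearized dual equations and no pointwise bound on the discrete state. It also removes their restrictions on the time steps.

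## 1. Introduction

This paper deals with the space-time finite element approximation of a semilinear parabolic control problem in which a weighted mean of the state is constrained at every instant. With $I=(0,T)$ and $\Omega\subset\mathbb R^2$, the problem is to minimize

$$J(q,u)=\frac12\int_I\int_\Omega (u-u_d)^2\,dx\,dt+\frac\alpha2\int_I|q(t)|^2\,dt \tag{1a}$$

subject to the state equation

$$\partial_tu-\Delta u+d(t,x,u)=\sum_{i=1}^m q_i(t)g_i(x)\ \text{ in } I\times\Omega,\qquad u|_{I\times\partial\Omega}=0,\qquad u(0)=u_0, \tag{1b}$$

and the constraints

$$q_{\min}\le q(t)\le q_{\max}\ \text{ a.e. in } I,\qquad \int_\Omega u(t,x)\omega(x)\,dx\le0\ \text{ for all } t\in[0,T]. \tag{1c}$$

For a linear state equation, error estimates are due to Meidner, Rannacher and Vexler [17]. Neitzel and Vexler [21] treated semilinear equations without state constraints, and proved uniform pointwise bounds for the discrete states. Meidner and Vexler [18] obtained such bounds on convex polytopes in two and three dimensions, using discrete maximal regularity and a coupling $k\le Ch^\sigma$ of the time step $k$ and the mesh size $h$. For state constrained semilinear elliptic problems, see [13, 20]. The weak second order sufficient condition (SSC) used here comes from [4, 7].

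Problem (1) itself was analyzed by Ludovici, Neitzel and Wollner [16]; we cite statements by their numbers in the preprint version. Their main result, Theorem 33, concerns a local solution $\bar q$ that satisfies a linearized Slater condition and the weak SSC. It provides discrete local solutions $\bar q_{kh}$ with

$$\|\bar q-\bar q_{kh}\|^2_{L^2(I,\mathbb R^m)}\le c\Big(k\big(\log\tfrac Tk+1\big)^{1/2}+h^2\big(\log\tfrac Tk+1\big)\Big). \tag{2}$$

Their proof estimates the state error through linearized backward equations, with lemmas adapted from [17] and the pointwise bounds of [21]. It then imports quadratic growth on the feasible set from [4, 7] and constructs feasible competitors in both directions. One direction requires a discrete Slater condition, and hence estimates for two derivatives of the discrete constraint.

Our proof rests on two observations.

1. The usual argument for quadratic growth also gives growth of an exact penalty function at *infeasible* controls. The discrete solution can be inserted into this inequality as it stands. One competitor then suffices, and the discrete problem is never differentiated.
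2. By monotonicity, the discrete state is close to the discrete solution of a *linear* heat equation in which the nonlinearity is frozen at the exact state. The linear error follows from two scalar estimates for the implicit Euler kernel.

Under the same hypotheses, but on arbitrary time grids, we obtain $\|\bar q-\bar q_{kh}\|^2_{L^2(I,\mathbb R^m)}\le c\,\varepsilon$, where

$$\varepsilon=\varepsilon(k,h):=k\big(\log\tfrac Tk+1\big)^{1/2}+h^2\big(\log\tfrac T{h^2}+1\big). \tag{3}$$

This implies (2). We use no lemma of [16] and no parabolic error estimate from the literature. The only finite element results we quote are the elliptic $L^2$ error estimate and an inverse inequality.

The individual tools are classical. Exact penalization under second order conditions goes back to Han and Mangasarian [11], and stability of minimizers under perturbation is studied in [1, 2]. Our growth argument follows [4]. The shift towards a Slater point is from [9, 19, 20], and the localization is from [5]. Comparison with a linear parabolic projection is a familiar device, see for instance [6]. The weighted Cauchy–Schwarz inequality that yields the square root of the logarithm appears in [8, 17], and the resolvent method in [10, 23]. Bounding a fully discrete function through a time-discrete one and an inverse inequality is an idea found in [15, 21]. Our contribution is to combine these tools so that most of the earlier apparatus is no longer needed.

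Section 2 fixes the setting and proves the growth inequality. Section 3 describes the discretization, Section 4 estimates the state error, and Section 5 proves the main theorem.

## 2. Assumptions and analytic setting

Let $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ and $Q=L^2(I,\mathbb R^m)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H$, and add a subscript $I$ for those of $L^2(I\times\Omega)$. The essential supremum norm is $\|\cdot\|_\infty$. We abbreviate $qg=\sum_iq_ig_i$ and $d(u)=d(\cdot,\cdot,u)$. Constants $c$, and those implied by $O(\cdot)$, are independent of the meshes and of the admissible control under consideration.

**Assumption 1.**

(i) The domain $\Omega\subset\mathbb R^2$ is bounded and convex with $C^2$ boundary. Moreover $\alpha>0$, $q_{\min}<q_{\max}$ in $\mathbb R^m$, $g_i,\omega\in L^\infty(\Omega)$, $u_d\in L^2(I\times\Omega)$ and $u_0\in H^2(\Omega)\cap V\subset L^\infty(\Omega)$.

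(ii) The function $d$ is measurable in $(t,x)$ and of class $C^2$ in $u$, with $\partial_ud\ge0$. For $i=0,1,2$, the derivative $\partial_u^id$ is bounded at $u=0$ and locally Lipschitz in $u$, both uniformly in $(t,x)$.

Let $A=-\Delta$ with domain $H^2(\Omega)\cap V$, and let $W(0,T)=L^2(I,V)\cap H^1(I,V^*)$. The latter space embeds continuously into $C(\bar I,H)$ and compactly into $L^2(I\times\Omega)$.

We recall the basic linear theory [14, 24]. Let $0\le b\in L^\infty(I\times\Omega)$, $y_0\in L^\infty(\Omega)$ and $|f(t,x)|\le a(t)$ with $a\in L^2(I)$. Then

$$\partial_ty-\Delta y+by=f,\qquad y(0)=y_0, \tag{4}$$

has a unique solution $y\in W(0,T)$, and $\|y\|_{W(0,T)}\le c(\|y_0\|+\|f\|_I)$ with $c$ depending on $\|b\|_\infty$. The weak maximum principle gives

$$\|y\|_\infty\le\|y_0\|_\infty+\int_Ia\,dt, \tag{5}$$

and its elliptic version gives

$$\|(1+sA)^{-1}v\|_\infty\le\|v\|_\infty\qquad(s>0,\ v\in L^\infty(\Omega)). \tag{6}$$

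Let $Q_{\rm ad}=\{q\in Q: q_{\min}\le q\le q_{\max}\}$. For $q\in Q_{\rm ad}$, equation (1b) has a unique solution $u=S(q)\in W(0,T)\cap L^\infty(I\times\Omega)$, and

$$\|S(q)\|_\infty\le c. \tag{7}$$

This is the usual truncation argument: since $d(u)=d(0)+bu$ with $b\ge0$, estimate (5) gives a bound that does not depend on the level at which $d$ is truncated.

Put $F(u)(t)=(u(t),\omega)$, $G=F\circ S$ and $j(q)=J(q,S(q))$. Then $G(q)\in C(\bar I)$, and (1) becomes

$$\min j(q)\quad\text{subject to}\quad q\in Q_{\rm ad},\ \ G(q)\le0. \tag{$\mathbb P$}$$

Local solutions are understood with respect to the norm of $Q$.

### 2.1. Optimality conditions

Fix a local solution $\bar q$ of $(\mathbb P)$ and let $\bar u=S(\bar q)$. For $p\in Q$, let $v_p$ solve (4) with $b=\partial_ud(\bar u)$, $f=pg$ and $y_0=0$. The map $p\mapsto v_p$ is linear and bounded from $Q$ into $W(0,T)$ and, by (5), into $L^\infty(I\times\Omega)$. The derivative of the constraint is $G'(\bar q)p=F(v_p)$.

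**Assumption 2.** There are $q_\gamma\in Q_{\rm ad}$ and $\gamma>0$ with

$$G(\bar q)+F(v_{q_\gamma-\bar q})\le-\gamma\quad\text{on }\bar I. \tag{8}$$

The first order conditions involve a nonnegative measure $\bar\mu\in C(\bar I)^*$ and an adjoint state $\bar z\in L^2(I,V)$. With $\sigma_i(t)=\alpha\bar q_i(t)+(\bar z(t),g_i)$, they require

$$\int_I\langle\partial_t\varphi,\bar z\rangle\,dt+(\nabla\varphi,\nabla\bar z)_I+(\partial_ud(\bar u)\varphi,\bar z)_I=(\bar u-u_d,\varphi)_I+\langle\bar\mu,F(\varphi)\rangle \tag{9a}$$

for all $\varphi\in W(0,T)$ with $\varphi(0)=0$, together with

$$(\sigma,q-\bar q)_Q\ge0\ \text{ for all } q\in Q_{\rm ad},\qquad\langle\bar\mu,G(\bar q)\rangle=0. \tag{9b}$$

The variational inequality holds pointwise: $\sigma_i(q_i-\bar q_i)\ge0$ a.e. for every $i$ and every $q\in Q_{\rm ad}$.

The critical cone $C_{\bar q}$ consists of all $p\in Q$ such that

$$p_i\ge0\ \text{ where }\bar q_i=q_{\min,i},\qquad p_i\le0\ \text{ where }\bar q_i=q_{\max,i},\qquad p_i=0\ \text{ where }\sigma_i\ne0, \tag{10a}$$

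$$F(v_p)\le0\ \text{ where }G(\bar q)=0,\qquad\langle\bar\mu,F(v_p)\rangle=0. \tag{10b}$$

In [16], $\sigma_i$ is written as the integral over $\Omega$ of a derivative of the Hamiltonian. We count the control cost in that integral once, as (1a) and (9b) require.

The second derivative of the Lagrangian $j+\langle\bar\mu,G\rangle$ at $\bar q$ is the quadratic form

$$\mathcal L''p^2=\alpha\|p\|_Q^2+\big(1-\bar z\,\partial_u^2d(\bar u),\,v_p^2\big)_I. \tag{11}$$

**Assumption 3.** There are $\bar\mu$ and $\bar z$ satisfying (9) such that $\mathcal L''p^2>0$ for all $p\in C_{\bar q}\setminus\{0\}$.

Assumptions 2 and 3 are Assumptions 10 and 13 of [16]. We first record the expansions at $\bar q$.

**Lemma 4.** *For $q\in Q_{\rm ad}$ and $p=q-\bar q$,*

$$|j(q)-j(\bar q)|\le c\|p\|_Q,\qquad\|G(q)-G(\bar q)-F(v_p)\|_\infty\le c\|p\|_Q^2, \tag{12a}$$

$$j(q)-j(\bar q)+\langle\bar\mu,G(q)\rangle=(\sigma,p)_Q+\tfrac12\mathcal L''p^2+O(\|p\|_Q^3). \tag{12b}$$

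*Proof.* The difference $y=S(q)-\bar u$ solves (4) with $b=\int_0^1\partial_ud(\bar u+\theta y)\,d\theta$, $f=pg$ and $y_0=0$. Hence $\|y\|_\infty\le c\|p\|_Q$ by (5). It also satisfies

$$\partial_ty-\Delta y+\partial_ud(\bar u)y=pg-R,\qquad R:=d(\bar u+y)-d(\bar u)-\partial_ud(\bar u)y.$$

By (7) and Assumption 1, $|R|\le c|y|^2$ and $|R-\frac12\partial_u^2d(\bar u)y^2|\le c|y|^3$. Applying (5) to $y-v_p$ gives $\|y-v_p\|_\infty\le c\|p\|_Q^2$. The bounds on $y$ and $y-v_p$ prove (12a).

Now expand the squares in $j$, take $\varphi=y$ in (9a), and use $\langle\bar\mu,G(\bar q)\rangle=0$. This gives

$$j(q)-j(\bar q)+\langle\bar\mu,G(q)\rangle=(\sigma,p)_Q+\tfrac\alpha2\|p\|_Q^2+\tfrac12\|y\|_I^2-(\bar z,R)_I.$$

Since $\|y^2-v_p^2\|_\infty\le c\|p\|_Q^3$, we obtain (12b). ∎

We measure the violation of the state constraint by $\psi(q)=\max_{t\in\bar I}\max\{G(q)(t),0\}$.

**Theorem 5.** *Let Assumptions 1 and 3 hold, and let $\beta=\|\bar\mu\|_{C(\bar I)^*}+1$. There are $\delta,r>0$ such that*

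$$j(q)+\beta\psi(q)\ge j(\bar q)+\delta\|q-\bar q\|_Q^2\qquad\text{for all }q\in Q_{\rm ad}\text{ with }\|q-\bar q\|_Q\le r. \tag{13}$$

*Proof.* Otherwise there are $q_n\in Q_{\rm ad}$ with $0<\rho_n:=\|q_n-\bar q\|_Q\to0$ and

$$j(q_n)+\beta\psi(q_n)<j(\bar q)+\rho_n^2/n.$$

Along a subsequence, $p_n=(q_n-\bar q)/\rho_n$ converges weakly to some $p$ with $\|p\|_Q\le1$. The functions $v_{p_n}$ are uniformly bounded and, by compactness, converge to $v_p$ in $L^2(I\times\Omega)$. Thus $v_{p_n}^2\to v_p^2$ in that space, and

$$\mathcal L''p_n^2\to\Lambda:=\mathcal L''p^2+\alpha(1-\|p\|_Q^2).$$

By (12b),

$$\rho_n(\sigma,p_n)_Q+\psi(q_n)+\big[(\beta-1)\psi(q_n)-\langle\bar\mu,G(q_n)\rangle\big]\le\rho_n^2\big(-\tfrac12\Lambda+o(1)\big). \tag{14}$$

All three terms on the left are nonnegative. Therefore $\Lambda\le0$ and each of them is $O(\rho_n^2)$, so that

$$(\sigma,p_n)_Q=O(\rho_n),\qquad\psi(q_n)=O(\rho_n^2),\qquad\langle\bar\mu,G(q_n)\rangle=O(\rho_n^2). \tag{15}$$

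We claim that $p\in C_{\bar q}$. The two sign conditions in (10a) and the inequalities $\sigma_ip_i\ge0$ hold for $p_n$ and persist under weak limits. As $(\sigma,p)_Q=0$ by (15), we get $\sigma_ip_i=0$ a.e., which completes (10a). Next, (12a) gives

$$F(v_{p_n})=\rho_n^{-1}\big(G(q_n)-G(\bar q)\big)+O(\rho_n)\quad\text{in }C(\bar I).$$

By (15), it follows that $F(v_{p_n})(t)\le c\rho_n$ whenever $G(\bar q)(t)=0$, and that $\langle\bar\mu,F(v_{p_n})\rangle=O(\rho_n)$. Both expressions are bounded linear functionals of $p_n$, so (10b) holds in the limit.

Finally, $\mathcal L''p^2\le\Lambda\le0$ forces $p=0$ by Assumption 3. Then $\Lambda=\alpha>0$, a contradiction. ∎

## 3. Discretization

As in [16], the state is piecewise constant in time and piecewise linear in space. The control is left undiscretized, following [12].

### 3.1. Time discretization

Let $0=t_0<\dots<t_N=T$ be any partition, with $I_n=(t_{n-1},t_n]$, $k_n=t_n-t_{n-1}$ and $k=\max_nk_n$. A sequence $(w_n)$ is identified with the function equal to $w_n$ on $I_n$. For a fixed index $n$, define

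$$E_l(\lambda)=\prod_{i=l}^n(1+k_i\lambda)^{-1}\quad(1\le l\le n),\qquad E(s,\lambda)=E_l(\lambda)\ \text{ for }s\in I_l.$$

By induction, the scheme $w_l-w_{l-1}+k_lAw_l=\int_{I_l}\phi\,dt$ with $w_0=0$ has the solution

$$w_n=\int_0^{t_n}E(s,A)\phi(s)\,ds. \tag{16}$$

The same formula holds for any positive self-adjoint operator in place of $A$.

### 3.2. Space discretization

Let $\mathcal T_h$ be a shape regular, quasi-uniform family of meshes of size $h$, with $h^2\le T$. The cells are affine images of a reference triangle or square, and the boundary vertices lie on $\partial\Omega$. Let $V_h\subset V$ be the space of continuous piecewise linear (on quadrilaterals, bilinear) functions, extended by zero outside the mesh.

Let $P_h$ be the $L^2$ projection onto $V_h$, and define $A_h:V_h\to V_h$ by $(A_hv,\varphi)=(\nabla v,\nabla\varphi)$. The solution operators $K=A^{-1}$ and $K_h=A_h^{-1}P_h$ are bounded, self-adjoint and nonnegative on $H$. We use the elliptic error estimate [22, Section 5.2], [23, Chapter 1] and the inverse inequality [3, Section 4.5]:

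$$\|K-K_h\|_{\mathcal L(H)}\le ch^2, \tag{17a}$$

$$\|v\|_{L^\infty(Z)}\le ch^{-1}\|v\|_{L^2(Z)}\qquad(v\in V_h,\ Z\in\mathcal T_h). \tag{17b}$$

For a source $f\in L^2(I\times\Omega)$ and an initial value $w_0\in V_h$, the dG(0)cG(1) method determines $w_n\in V_h$ from

$$w_n-w_{n-1}+k_nA_hw_n+P_h\int_{I_n}d(t,\cdot,w_n)\,dt=P_h\int_{I_n}f\,dt. \tag{18}$$

Each step is uniquely solvable, being the Euler equation of a strictly convex, coercive function on $V_h$.

The discrete state $u_{kh}=S_{kh}(q)$ is the solution for $f=qg$ and $w_0=P_hu_0$. This is equation (24) of [16], written step by step. With $j_{kh}(q)=J(q,S_{kh}(q))$ and $G_{kh}=F\circ S_{kh}$, the discrete problem is

$$\min j_{kh}(q)\quad\text{subject to}\quad q\in Q_{\rm ad},\ \ G_{kh}(q)\le0\ \text{ on }(0,T]. \tag{$\mathbb P_{kh}$}$$

**Lemma 6.** *If $w$ and $\tilde w$ solve (18) with sources $f$ and $\tilde f$, then*

$$\max_n\|w_n-\tilde w_n\|\le\|w_0-\tilde w_0\|+\sum_{n=1}^N\Big\|\int_{I_n}(f-\tilde f)\,dt\Big\|. \tag{19}$$

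*Proof.* Subtract the equations and test with $e_n=w_n-\tilde w_n$. The terms containing $A_h$ and $d$ are nonnegative. Hence $\|e_n\|\le\|e_{n-1}\|+\|\int_{I_n}(f-\tilde f)\,dt\|$. ∎

By (19), $S_{kh}$ maps weakly convergent sequences to strongly convergent ones. Thus $j_{kh}$ is weakly lower semicontinuous, and the feasible set of $(\mathbb P_{kh})$ is weakly compact.

## 4. The state equation

Fix $q\in Q_{\rm ad}$ and $u=S(q)$, and freeze the nonlinearity by setting

$$f=qg-d(u),\qquad\phi=f-Au_0.$$

By (7), $\|f\|_\infty+\|\phi\|_{L^\infty(I,H)}\le c$. Define $y_k$ and $y_{kh}$ by the linear schemes

$$\begin{aligned}
y_{k,n}-y_{k,n-1}+k_nAy_{k,n}&=\int_{I_n}f\,dt,&\quad y_{k,0}&=u_0,\\
y_{kh,n}-y_{kh,n-1}+k_nA_hy_{kh,n}&=P_h\int_{I_n}f\,dt,&\quad y_{kh,0}&=K_hAu_0.
\end{aligned} \tag{20}$$

Note that $A_hy_{kh,0}=P_hAu_0$, and that $\|u_0-y_{kh,0}\|\le ch^2$ by (17a). After subtracting the initial values, Duhamel's formula and (16) give

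$$\begin{aligned}
u(t)&=u_0+\int_0^te^{-(t-s)A}\phi(s)\,ds,\\
y_{k,n}&=u_0+\int_0^{t_n}E(s,A)\phi(s)\,ds,\\
y_{kh,n}&=y_{kh,0}+\int_0^{t_n}E(s,A_h)P_h\phi(s)\,ds.
\end{aligned} \tag{21}$$

### 4.1. The temporal error

**Lemma 7.** *For all $n$ and all $t\in I_n$, we have $\|u(t)-y_{k,n}\|\le ck\big(\log\frac Tk+1\big)^{1/2}$.*

*Proof.* Substituting $s=t_n-\tau$ in (21) gives

$$u(t)-y_{k,n}=\int_0^{t_n}\kappa(\tau,A)\phi(t_n-\tau)\,d\tau,\qquad\kappa(\tau,\lambda)=\mathbf 1_{\{s<t\}}e^{-(t-s)\lambda}-E(s,\lambda).$$

Since $|\kappa|\le1$ for $\lambda>0$, the range $\tau\le k$ contributes at most $ck$. We may therefore assume $t_n>k$ and consider $\tau>k$.

Let $\nu=\lambda/(1+k\lambda)$. From $\frac\theta{1+\theta}\le\log(1+\theta)\le\theta$ for $\theta\ge0$ we get

$$e^{-k_i\lambda}\le(1+k_i\lambda)^{-1}\le e^{-k_i\nu}.$$

If $s\in I_l$, then both $t-s$ and $k_l+\dots+k_n$ lie in $[\tau-k,\tau+k]$. Hence both terms of $\kappa$ lie between $e^{-\lambda(\tau+k)}$ and $e^{-\nu(\tau-k)}$. Because $\lambda-\nu=k\lambda\nu$, these two exponents differ by at most $k\lambda(2+\nu\tau)$. Using $k\nu\le1$ and $\min\{1,k\lambda\}\le2k\nu$, we find

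$$|\kappa(\tau,\lambda)|\le e^{-\nu(\tau-k)}\min\{1,k\lambda(2+\nu\tau)\}\le2e\,k\nu\,(2+\nu\tau)\,e^{-\nu\tau}.$$

The substitution $\theta=\nu\tau$ now yields, uniformly in $\lambda>0$,

$$\int_k^{t_n}\tau\,\kappa(\tau,\lambda)^2\,d\tau\le4e^2k^2\int_0^\infty\theta(2+\theta)^2e^{-2\theta}\,d\theta=ck^2.$$

Expanding $w\in H$ with $\|w\|=1$ in eigenfunctions of $A$, we deduce $\int_k^{t_n}\tau\|\kappa(\tau,A)w\|^2\,d\tau\le ck^2$. By self-adjointness and the Cauchy–Schwarz inequality,

$$\Big(w,\int_k^{t_n}\kappa(\tau,A)\phi(t_n-\tau)\,d\tau\Big)\le c\int_k^{t_n}\|\kappa(\tau,A)w\|\,d\tau\le ck\Big(\int_k^T\frac{d\tau}\tau\Big)^{1/2}.$$

Taking the supremum over $w$ completes the proof. ∎

### 4.2. The spatial error

**Lemma 8.** *For all $n$, we have $\|y_{k,n}-y_{kh,n}\|\le ch^2\big(\log\frac T{h^2}+1\big)$ and $\|y_{kh,n}\|_\infty\le c$.*

*Proof.* Let $\Gamma=\{\xi(1\pm\mathrm i):\xi\ge0\}$, oriented to enclose the positive real axis. The function $E_l$ has only negative poles and is $O(1/|\zeta|)$ at infinity. Cauchy's formula therefore gives

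$$E_l(A)-E_l(A_h)P_h=\frac1{2\pi\mathrm i}\int_\Gamma E_l(\zeta)D(\zeta)\,d\zeta,\qquad D(\zeta)=(\zeta-A)^{-1}-(\zeta-A_h)^{-1}P_h.$$

The two terms of $D$ equal $K(\zeta K-1)^{-1}$ and $K_h(\zeta K_h-1)^{-1}$, so

$$D(\zeta)=(\zeta K_h-1)^{-1}(K_h-K)(\zeta K-1)^{-1}.$$

For $\zeta=\xi(1\pm\mathrm i)$ and $\lambda>0$ we have $|\zeta-\lambda|\ge\max\{\xi,\lambda/\sqrt2\}$. Hence $\|D(\zeta)\|_{\mathcal L(H)}\le2/\xi$, and the outer factors in the last display have norm at most $\sqrt2$. With (17a),

$$\|D(\zeta)\|_{\mathcal L(H)}\le c\min\{h^2,1/\xi\}.$$

Further, $|E_l(\zeta)|\le E_l(\xi)\le1$. With $E_{n+1}=1$, the identity $k_l\,\xi\,E_l(\xi)=E_{l+1}(\xi)-E_l(\xi)$ telescopes, and so

$$\sum_{l=1}^nk_l|E_l(\zeta)|\le\min\{T,1/\xi\}.$$

Inserting both bounds in (21), we obtain

$$\|y_{k,n}-y_{kh,n}\|\le ch^2+c\int_0^\infty\min\{T,1/\xi\}\min\{h^2,1/\xi\}\,d\xi.$$

The integral equals $h^2\big(2+\log\frac T{h^2}\big)$, which proves the first claim.

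By (6) and (20), $\|y_{k,n}\|_\infty\le\|u_0\|_\infty+T\|f\|_\infty$. On each cell $Z$, estimate (17b), the inequality $|Z|\le h^2$ and the first claim give

$$\|y_{kh,n}\|_{L^\infty(Z)}\le ch^{-1}\|y_{kh,n}-y_{k,n}\|+c\|y_{k,n}\|_\infty\le c.$$

This proves the second claim. ∎

We can now return to the semilinear equation.

**Theorem 9.** *Under Assumption 1, with $\varepsilon$ as in (3),*

$$\|S(q)(t)-S_{kh}(q)(t)\|\le c\,\varepsilon\qquad\text{for all }q\in Q_{\rm ad}\text{ and }t\in(0,T].$$

*Proof.* Lemmas 7 and 8 give $\|u(t)-y_{kh}(t)\|\le c\varepsilon$. By (20), $y_{kh}$ solves the semilinear scheme (18) with source $qg+d(y_{kh})-d(u)$. Since $u$ and $y_{kh}$ are uniformly bounded and $d$ is locally Lipschitz, Lemma 6 yields

$$\max_n\|u_{kh,n}-y_{kh,n}\|\le\|P_h(u_0-y_{kh,0})\|+c\int_I\|y_{kh}-u\|\,dt\le c\varepsilon.$$

The triangle inequality finishes the proof. ∎

## 5. Convergence analysis

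Theorem 9, estimate (7) and the Cauchy–Schwarz inequality provide a constant $c_0>0$ such that

$$|j(q)-j_{kh}(q)|\le c_0\varepsilon,\qquad\sup_{(0,T]}|G(q)-G_{kh}(q)|\le c_0\varepsilon\qquad\text{for all }q\in Q_{\rm ad}. \tag{22}$$

Apart from the existence of minimizers, this is all we need to know about the discrete problem.

**Theorem 10.** *Let Assumption 1 hold, let the spatial meshes be as in Section 3.2, and let $\bar q$ be a local solution of $(\mathbb P)$ satisfying Assumptions 2 and 3. Then, for all sufficiently small $k$ and $h$, problem $(\mathbb P_{kh})$ has a local solution $\bar q_{kh}$ with*

$$\|\bar q-\bar q_{kh}\|_Q^2\le c\,\varepsilon(k,h)\le2c\Big(k\big(\log\tfrac Tk+1\big)^{1/2}+h^2\big(\log\tfrac Tk+1\big)\Big). \tag{23}$$

*In particular, $\bar q_{kh}\to\bar q$ in $Q$ as $k,h\to0$, with no relation required between $k$ and $h$.*

*Proof.* Take $\beta,\delta,r$ from Theorem 5, and note that $\varepsilon\to0$ as $k,h\to0$. Set

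$$\theta=2c_0\varepsilon/\gamma,\qquad q_\theta=\bar q+\theta(q_\gamma-\bar q).$$

For small $\varepsilon$ we have $\theta\le1$, $q_\theta\in Q_{\rm ad}$ and $\|q_\theta-\bar q\|_Q\le r$. By (22), (12a) and (8),

$$G_{kh}(q_\theta)\le(1-\theta)G(\bar q)+\theta\big(G(\bar q)+F(v_{q_\gamma-\bar q})\big)+c\theta^2+c_0\varepsilon\le-c_0\varepsilon+c\varepsilon^2.$$

Thus $q_\theta$ is feasible for $(\mathbb P_{kh})$ once $\varepsilon$ is small.

The set of discretely feasible controls with $\|q-\bar q\|_Q\le r$ is therefore nonempty and weakly compact. Let $\bar q_{kh}$ minimize $j_{kh}$ over it. By (22) and (12a),

$$j(\bar q_{kh})\le j_{kh}(\bar q_{kh})+c_0\varepsilon\le j_{kh}(q_\theta)+c_0\varepsilon\le j(q_\theta)+2c_0\varepsilon\le j(\bar q)+c\varepsilon.$$

Also $\psi(\bar q_{kh})\le c_0\varepsilon$, by (22) and the continuity of $G(\bar q_{kh})$ at $t=0$. The growth inequality (13) now gives

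$$\delta\|\bar q_{kh}-\bar q\|_Q^2\le j(\bar q_{kh})-j(\bar q)+\beta\psi(\bar q_{kh})\le c\varepsilon.$$

For small $\varepsilon$ this implies $\|\bar q_{kh}-\bar q\|_Q<r$, so $\bar q_{kh}$ is a local solution of $(\mathbb P_{kh})$.

The second inequality in (23) follows from $\log x\le x$, which gives

$$h^2\log\tfrac T{h^2}=h^2\log\tfrac Tk+h^2\log\tfrac k{h^2}\le h^2\log\tfrac Tk+k.$$

This completes the proof. ∎

**Remark 11.** Theorem 10 contains [16, Theorem 33]. The conditions $\min_nk_n\ge ak^b$ and $\tilde k^{-1}\le k_n/k_{n+1}\le\tilde k$ imposed there were not used. We do not address the separate estimate between semidiscrete and fully discrete optimal controls, which is left open in [16, Remark 34].
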